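# On the Diophantine Definability of Bandlimited Signals and Their Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A computable bandlimited signal can have an uncomputable bandwidth. The known examples are assembled from the infinite output of a Turing machine. We show that one polynomial equation suffices. We study identities $P(t,f_1(t),\dots,f_n(t))=0$ with integer coefficients and real-valued bandlimited unknowns, and determine all projections of their solution sets. For unknowns in a Bernstein space $\mathcal B^p_\pi$, with $p\ge1$ computable or infinite, these are exactly the $\Sigma^0_2$ sets. In particular, a signal in this space is the only possible value of one unknown of some equation if and only if its Taylor coefficients form a computable sequence. For unknowns in the class $\mathcal E_\pi$ of all real signals of bandwidth at most $\pi$, we obtain exactly the $\Sigma^1_1$ sets, and the bandwidths of the signals so defined are exactly the hyperarithmetical numbers in $[0,\pi]$. We also show that the least bandwidths at which equations become solvable in signals of amplitude at most one are exactly the non-negative left-computable numbers.

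## 1. Introduction

Bandlimited signals can be recovered from their samples, and the actual bandwidth $B(f)$ of a signal $f$ determines the required sampling rate. Boche and Mönich [1] found computable signals for which this number is not computable. Boche, Böck and Mönich [2] then located it in the arithmetical hierarchy of real numbers [3]. The bandwidths of computable signals in the Bernstein spaces $\mathcal B^p_\pi$ form the set $\Sigma_1\cap[0,\pi]$, whereas the general class $\mathcal E_\pi$ yields $\Pi_2\cap[0,\pi]$. They attribute this jump to the loss of a Banach space structure.

The signals in these results are built term by term from the output of a Turing machine. In engineering, a signal is more often specified by finitely many relations to other signals. We consider a particularly simple relation,

$$P\big(t,f(t),g_1(t),\dots,g_l(t)\big)=0\qquad\text{for all }t\in\mathbb R, \tag{1}$$

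where $P$ is a polynomial with integer coefficients and all unknowns belong to a class $\mathcal X$ of real bandlimited signals. It contains no delays, derivatives or integrals. Different instants are linked only by the requirement that the unknowns lie in $\mathcal X$. We say that (1) *defines* $f$ if it is solvable and every solution has first component $f$. The auxiliary signals $g_i$ need not be unique. We address three questions.

1. Which signals, and which sets of signals, can be specified in this way?
2. How does the answer depend on the presence of a Banach space structure?
3. Which numbers occur as the least bandwidth at which an equation can be solved?

The following table answers the first two questions. Here $\mathcal U$ is the unit ball of $\mathcal B^\infty_\pi$, the exponent $p\geq 1$ is computable or infinite, and computability refers to the Taylor coefficients, as for the class $\mathcal{CE}_\pi$ of [2].

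| Class $\mathcal X$ | Definable sets | Definable signals in $\mathcal X$ | Their bandwidths in $[0,\pi]$ | Solvability of (1) |
|---|---|---|---|---|
| $\mathcal U$ | $\Pi^0_1$ | computable | $\Sigma_1$ | $\Pi^0_1$-complete |
| $\mathcal B^p_\pi$ | $\Sigma^0_2$ | computable | $\Sigma_1$ | $\Sigma^0_2$-complete |
| $\mathcal E_\pi$ | $\Sigma^1_1$ | hyperarithmetical | hyperarithmetical | $\Sigma^1_1$-complete |

The second row is an analogue of the Davis–Putnam–Robinson–Matiyasevich theorem [4], which identifies the Diophantine sets of integers with the recursively enumerable ones. It characterizes computable signals without reference to a machine. The third row shows that, for signals defined by equations, the jump observed in [2] leads beyond the entire arithmetical hierarchy. For the third question, with amplitudes bounded by one, the answer is $\Sigma_1\cap[0,\infty)$.

Sections 2 and 3 contain preliminaries. Sections 4 and 5 express sampling and counter machines by equations, and Section 6 answers the third question. Section 7 constructs an exact analog-to-digital conversion. The table is established in Sections 8 and 9. Section 10 discusses related work and the scope of the results.

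## 2. Bandlimited Signals

For an entire function $f(z)=\sum_n a_nz^n/n!$, the actual bandwidth, or exponential type, is

$$B(f)=\limsup_{n\to\infty}|a_n|^{1/n}. \tag{2}$$

A *signal* is an entire function that is real on $\mathbb R$ and has finite bandwidth. We write $\mathcal E_\sigma$ for the signals with $B(f)\le\sigma$, and $\mathcal B^p_\sigma$ for those that also lie in $L^p(\mathbb R)$. Then $\mathcal B^1_\sigma\subseteq\mathcal B^p_\sigma\subseteq\mathcal B^\infty_\sigma$ for $1\le p\le\infty$. Put

$$\mathcal U_\sigma=\{f\in\mathcal E_\sigma:|f|\le1\text{ on }\mathbb R\},\qquad \mathcal U=\mathcal U_\pi,\qquad \operatorname{sinc}t=\frac{\sin\pi t}{\pi t}.$$

We use the following classical facts [5].

* **(F1)** If $f\in\mathcal U_\sigma$, then $|f(z)|\le e^{\sigma|\operatorname{Im}z|}$ and $|a_n|\le\sigma^n$ (Bernstein).
* **(F2)** If $B(f)<2\pi$ and $f(n/2)=0$ for all integers $n\ge2$, then $f=0$ (Carlson).
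* **(F3)** A signal in $\mathcal B^\infty_\pi$ that vanishes on $\mathbb Z$ is a constant multiple of $\sin\pi t$.
* **(F4)** A zero-free entire function of exponential type has the form $e^{az+b}$ (Hadamard).
* **(F5)** A non-negative signal in $\mathcal B^\infty_{2\sigma}$ equals $g^2+h^2$ for some $g,h\in\mathcal B^\infty_\sigma$ (Akhiezer).
* **(F6)** If $B(f)<R$, then $f(z)=\oint_{|\zeta|=R}\kappa(\zeta)e^{\zeta z}\,d\zeta$ for a continuous function $\kappa$ (Pólya).

## 3. Preliminaries on Computability and Diophantine Sets

We identify a signal with its sequence $(a_n)\in\mathbb R^{\mathbb N}$, where $0\in\mathbb N$. The signal is *computable* if $(a_n)$ is a computable sequence of reals. A real number belongs to $\Sigma_1$, or is *left-computable*, if it is the supremum of a computable sequence of rationals.

All our sets lie in countable products of copies of $\mathbb R$. Such a set is

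* $\Pi^0_1$ if its complement is the union of a recursively enumerable family of basic open sets with rational data;
* *effectively compact* if it is $\Pi^0_1$ and its coordinates are bounded by a computable sequence;
* $\Sigma^0_2$ if it is the union of a uniform sequence of $\Pi^0_1$ sets;
* $\Sigma^1_1$ if it is the projection of a $\Pi^0_1$ set along $\mathbb N^{\mathbb N}$.

The following facts are standard [6, 7]. A computable map on an effectively compact set has effectively compact image, and its preimages of $\Pi^0_1$ sets are effectively compact. Emptiness of an effectively compact set is semi-decidable. These statements hold uniformly. A singleton is effectively compact exactly when its element is computable, and it is $\Sigma^1_1$ exactly when its element is hyperarithmetical. The class $\Sigma^1_1$ contains all arithmetical sets and is closed under projection. The hyperarithmetical reals properly include all levels of the hierarchy in [3].

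By (F1), the set $\mathcal U_\sigma$ is effectively compact, uniformly in computable $\sigma$. A polynomial identity between signals is a $\Pi^0_1$ condition, because it can be checked coefficient by coefficient.

**Definition 1.** Let $\mathcal X$ be a class of signals. A set $A\subseteq\mathcal X^k$ is *$\mathcal X$-Diophantine* if there is a polynomial $P$ with integer coefficients such that

$$A=\{f\in\mathcal X^k:\ \exists g\in\mathcal X^l\ \ \forall t\in\mathbb R:\ P(t,f(t),g(t))=0\}.$$

Rational coefficients and finite systems are equally admissible, since we can clear denominators and add squares. Thus Diophantine conditions are closed under conjunction and existential quantification.

## 4. From Equations to Conditions on Samples

In this section and the next, $\sigma\in[\pi,4]$ is fixed and *definable* means $\mathcal U_\sigma$-Diophantine. **None of the equations in these two sections depends on $\sigma$.** An object is definable if its singleton is, and a map is definable if its graph is. By scaling, we may also use unknowns in $C\mathcal U_\sigma$ for a fixed integer $C$.

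**Lemma 1.** For every integer $C\ge1$ there is a rational polynomial $W$ with the following property. Every signal $F$ with $B(F)\le C$ and $|F(t)|\le C(1+|t|)^C$ on $\mathbb R$ equals $W(t,g(t))$ for some tuple $g$ of signals in $\mathcal U$.

*Proof.* All bounds in this proof depend only on $C$. The Phragmén–Lindelöf principle, applied to $F(z)/(z\pm i)^C$ in the two half-planes, bounds $F$ on the unit disc. Hence
$$F(t)=\sum_{j<C}c_jt^j+t^CG(t),$$
where the constants $c_j$ are bounded, $B(G)\le C$, and $G$ is bounded on $\mathbb R$.

Choose a Schwartz function $\psi$ such that $\hat\psi$ is supported in $[-1,1]$ and $\sum_k\hat\psi(\omega-k)=1$. Then
$$G(t)=\sum_{|k|\le C+1}e^{ikt}G_k(t),\qquad G_k=(e^{-ik\,\cdot}G)*\psi .$$
The constants $c_j$ and the real and imaginary parts of the $G_k$ lie in a fixed multiple of $\mathcal U$. Each $e^{ikt}$ is a polynomial in $\cos t,\sin t\in\mathcal U$. Taking real parts gives $W$. ∎

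Put $s(t)=\sin\pi t$ and $s_r(t)=\sin\frac\pi2(t-\frac r2)$ for $r=0,1,2,3$. Let $\beta$ be the positive root of $\beta^2+100\beta=1$.

**Lemma 2.** Let $Q$ be a rational polynomial. The following are definable:

* (a) the condition that $Q(t,f(t))$ vanishes to at least a given order at a given rational point;
* (b) the signals $\cos\pi t$, $s$, $s_r$ and $\sin\pi\beta t$;
* (c) the condition that $Q(t,f(t))$ vanishes on $2\mathbb Z+r/2$.

*Proof.* (a) If the condition holds, then $Q(t,f(t))/(t-t_0)^\nu$ satisfies the hypotheses of Lemma 1, by (F1) and the maximum principle. The constant can be chosen independently of $f\in\mathcal U_4^k$. So the condition is equivalent to the solvability of $Q(t,f)=(t-t_0)^\nu W(t,g)$.

(b) If $u^2+v^2=1$, then $u+iv$ has no zeros and is unimodular on $\mathbb R$. By (F4), it equals $e^{i(\theta t+\varphi)}$ with $\theta,\varphi$ real and $|\theta|\le4$. We now apply (a). The conditions $u(0)=v(1/2)=1$ give $u=\cos\pi t$ and $v=s$. The conditions $u(r/2)=v(r/2+1)=1$ give $v=s_r$. Finally, require that $u(0)=1$ and that $v^2+100vs-s^2$ vanish to order three at $0$. This says that $\theta^2+100\pi\theta=\pi^2$, so $v=\sin\pi\beta t$.

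(c) The function $|s_r|$ is bounded below outside the discs of radius $1/2$ around its zeros. As in (a), the condition is equivalent to the solvability of $Q(t,f)=s_rW(t,g)$. ∎

We next introduce unknown sequences. Four signals $y_0,\dots,y_3\in\mathcal U_\sigma$ *represent* the sequence
$$x_n=y_{n\bmod4}(n/2),\qquad n\in\mathbb Z .$$
Every $x\in[-1,1]^{\mathbb Z}$ is represented by signals in $\mathcal U$. Indeed, since $\sum_k\operatorname{sinc}^2(t-k)=1$, we can take
$$y_r(t)=\sum_kx_{4k+r}\operatorname{sinc}^2\big(\tfrac t2-\tfrac r4-k\big).$$
A relation between signals and sequences is called definable if it is definable in terms of the representing signals. Sequences bounded by a fixed integer are handled by scaling.

A *pointwise condition* requires, for every $n\in\mathbb Z$, a fixed statement built with "and" and "or" from rational polynomial inequalities $Q(n,x^1_n,\dots,x^k_n)\ge0$. We write $(Sx)_n=x_{n-1}$.

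**Lemma 3.**

* (a) The map $f\mapsto(f(n/2))_n$ is definable.
* (b) Pointwise conditions are definable.
* (c) If a set $A$ of tuples of sequences is definable, then so is $\{(Sx^1,\dots,Sx^k):x\in A\}$.

*Proof.* Part (a) follows from Lemma 2(c).

For (b), choose $C$ with $|Q|\le C(1+n^2)^C$ on the range of the variables. Then $Q\ge0$ holds if and only if $Q=C(1+n^2)^Cw^2$ for some $w\in[-1,1]$. Express "and" by sums of squares and "or" by products. This gives one polynomial equation in $n$, the $x^i_n$, and the entries of additional sequences. Apply Lemma 2(c) to each residue class modulo $4$, with $n=2t$.

For (c), replace $t$ by $t-1/2$ in the defining equation and permute each group of four representing signals cyclically. This works because $\mathcal U_\sigma$ is translation invariant. ∎

Part (c) shifts all sequences together. It does not yet relate a sequence to its own shift.

Definable sequences may be used as coefficients in pointwise conditions. In particular, we may distinguish even from odd $n$ by means of $\sin(\pi n/2)$ and $\cos(\pi n/2)$.

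**Lemma 4.** There is a computable sequence of even integers with
$$\tau_0=200,\qquad 100\tau_k\le\tau_{k+1}\le101\tau_k,$$
such that the indicator of $T=\{\tau_k:k\in\mathbb N\}$ is definable.

*Proof.* We use elementary properties of continued fractions [8]. The convergents of $\beta=[0;100,100,\dots]$ have denominators $q_0=1$, $q_1=100$, $q_{k+1}=100q_k+q_{k-1}$. With $\|\cdot\|$ denoting the distance to $\mathbb Z$, they satisfy $1/102<q_k\|q_k\beta\|<1/100$.

By Legendre's theorem, $q|q\beta-p|<1/2$ implies that $p/q$ is a convergent. Then $q=dq_k$ for an integer $d$, and $q\|q\beta\|=d^2q_k\|q_k\beta\|$. Thus $q\|q\beta\|>4/102$ for every positive integer $q$ other than the $q_k$.

Put $\tau_k=2q_{k+1}$, and recall that $2\|x\|\le|\sin\pi x|\le\pi\|x\|$. For even $n\ge4$, the number $n|\sin(\pi\beta n/2)|$ is therefore less than $1/10$ if $n\in T$, and greater than $1/10$ otherwise. This determines the indicator by a pointwise condition. ∎

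By Lemma 3(c), the indicators of $T+1$ and $T+2$ are definable too. We record some estimates. For $m=\tau_k+1$,
$$\sum_{j<k}\frac{\tau_j}{m-\tau_j}+\sum_{j>k}\frac m{\tau_j-m}\le2\sum_{\nu\ge1}\frac1{99^\nu-1}<\frac1{40}.$$
Consequently, if $|b_j|\le1$ for all $j$,

$$\Big|m\sum_{j\ne k}\frac{b_j}{m-\tau_j}-\sum_{j<k}b_j\Big|\le\frac1{40},\qquad\sum_{j\ne k}\frac1{|m-\tau_j|}\le\frac{k+1}m. \tag{3}$$

Let $\mu_n=1_T(n)+n^{-2}$ for positive even $n$, and $\mu_n=0$ otherwise. Then

$$\sup_{z\in\mathbb C}\sum_n\frac{\mu_n}{1+|z-n|}<\infty,\qquad\sum_{n>0}\frac{\mu_n}{|m-n|}=O(|m|^{-1/2})\quad\text{for }m\le-1. \tag{4}$$

The first bound holds because $|z-\tau_j|\ge\tau_j/2$ for all but at most one $j$. The second follows from $|m|+n\ge2\sqrt{|m|n}$.

## 5. Counter Machines

A machine will perform its $k$-th step at the index $\tau_k+1$. Its memory is provided by factorizations of $s^2$.

**Lemma 5.** There is a definable set $\{\phi^b:b\in\{0,1\}^{\mathbb N}\}$ of uniformly bounded sequences such that, for all $k$ and $m=\tau_k+1$,

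$$(-1)^{b_k}\phi^b_m>0,\qquad\Big|\frac m4\big(1-(\phi^b_m)^2\big)-\sum_{j<k}b_j\Big|\le\frac1{20}. \tag{5}$$

*Proof.* Put
$$\Phi_b(z)=\prod_j\Big(1-\frac{2b_j}{z-\tau_j}\Big).$$
Let $\phi^b_m=\Phi_b(m)$ for odd $m$ and $\phi^b_m=0$ for even $m$.

At $m=\tau_k+1$, the $k$-th factor is $(-1)^{b_k}$ and the others are positive. With $\delta=4(k+1)/m$, expansion of the product and (3) give
$$\Big|\Phi_b(m)^2-1+4\sum_{j\ne k}\frac{b_j}{m-\tau_j}\Big|\le e^\delta-1-\delta\le\delta^2 .$$
Since $m\delta^2/4\le1/50$, estimate (5) follows from (3).

By (4), both $\Phi_b$ and $1/\Phi_b$ are uniformly bounded at distance at least $1/2$ from $T\cup(T+2)$. By the maximum principle, the signals $F(t)=s(t)\Phi_b(2t)$ and $G(t)=s(t)/\Phi_b(2t)$ lie in $C\mathcal U$ for an absolute constant $C$. If $C$ is large enough, they and $\phi=\phi^b$ satisfy the following definable conditions:

* $FG=s^2$, and $\phi_n=F(n/2)s(n/2)$ for all $n$;
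* $F(n/2)=0$ for even $n\notin T$, and $G(n/2)=0$ for even $n\notin T+2$;
* $\phi_m\ge0$ for odd $m\notin T+1$;
* $|m|(\phi_m-1)^2\le C$ for negative odd $m$.

Conversely, suppose that $F,G\in C\mathcal U_\sigma$ and $\phi$ satisfy these conditions. The function
$$\Phi(z)=F(z/2)/s(z/2)=s(z/2)/G(z/2)$$
has only simple poles, all in $T$, and only simple zeros, all in $T+2$. It is positive at $\tau_j-1$ and $\tau_j+3$. So it has a pole at $\tau_j$ exactly when it has a zero at $\tau_j+2$. Hence, for some $b$, the quotient $\Phi/\Phi_b$ is entire, zero-free and of exponential type. It is real on $\mathbb R$ and tends to $1$ along the negative odd integers. By (F4) it equals $1$, and $\phi=\phi^b$. ∎

**Lemma 6.** For every $\Pi^0_1$ set $\Gamma\subseteq[0,1]^r$ there is a definable condition on $r$ sequences in $[-1,1]^{\mathbb Z}$ with the following property. If the sequences take constant values $\gamma_1,\dots,\gamma_r\in[0,1]$ on $T+1$, then the condition holds if and only if $\gamma\in\Gamma$.

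*Proof.* The set
$$Z=\{(p,q)\in\mathbb N^r\times\mathbb N:\ q\ge1,\ \max_i|q\xi_i-p_i|>2\text{ for all }\xi\in\Gamma\}$$
is recursively enumerable, by effective compactness. Counter machines simulate Turing machines [9]. So there is a deterministic counter machine, started with empty counters and running forever, that enumerates $Z$ in the following sense. The values of designated counters $(p,q)$ at the times when a flag counter is positive are exactly the elements of $Z$.

We store the current instruction in further counters with values in $\{0,1\}$, all of which are zero for the initial instruction. The run in $\mathbb N^d$ then satisfies

$$c(0)=0,\qquad c(k+1)=c(k)+\Delta\big(\{i:c_i(k)\ge1\}\big) \tag{6}$$

for a finite table $\Delta$ with values in $\{-1,0,1\}^d$.

For each counter $i$, take two unknown sequences $\phi^{i,\pm}$ from Lemma 5, belonging to binary sequences $b^{i,\pm}$. At $m=\tau_k+1$, their signs give $b^{i,\pm}_k$. Moreover, the expression
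$$\tilde c_i=\frac m4\big((\phi^{i,-}_m)^2-(\phi^{i,+}_m)^2\big)$$
is within $1/10$ of the integer $\sum_{j<k}(b^{i,+}_j-b^{i,-}_j)$. We require on $T+1$ that, for some set $I$ of counters,
$$\tilde c_i\ge\tfrac12\ \ (i\in I),\qquad\tilde c_i\le\tfrac12\ \ (i\notin I),\qquad b^+_k-b^-_k=\Delta(I).$$
This is a pointwise condition. It is solvable, and by induction on $k$ the integers above are the run (6) in every solution.

We finally require on $T+1$ that the approximate flag be at most $1/2$ or that
$$\max_i|\tilde q\gamma_i-\tilde p_i|\ge1,$$
where $\tilde p_i,\tilde q$ are the approximate designated counters. If $\gamma\in\Gamma$ and the flag is positive, this maximum exceeds $2-1/5$, so the requirement holds. If $\gamma\notin\Gamma$, take $q$ large and let $p_i$ be an integer nearest to $q\gamma_i$. Since $\Gamma$ is closed, $(p,q)\in Z$. When this tuple is displayed, the maximum is at most $1/2+1/5$, so the requirement fails. ∎

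## 6. The Least Bandwidth of an Equation

Suppose that the equation $P=0$ has a solution with all unknowns in $\mathcal U_\sigma$ for some $\sigma\ge0$. By compactness there is a least such $\sigma$, which we denote by $\sigma(P)$.

**Theorem 1.** The numbers $\sigma(P)$ are exactly the non-negative elements of $\Sigma_1$. Moreover, for every positive $x\in\Sigma_1$ there is a polynomial equation with integer coefficients that is solvable in $\mathcal E_\sigma$ if and only if $\sigma\ge x$.

*Proof.* For rational $q\ge0$, we have $q<\sigma(P)$ exactly when the solution set in $\mathcal U_q$ is empty. This is semi-decidable, so $\sigma(P)\in\Sigma_1$. The equation $f=0$ gives the value $0$.

Now let $x\in\Sigma_1$ be positive. After rescaling time by a rational factor, we may assume that $\pi<x<4$. Consider the conditions
$$cc'=\tfrac14,\qquad u^2+v^2=1,\qquad u(0)=1,\qquad v(t)-4tc(t)=O(t^2)\ \text{ as }t\to0 .$$
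By (F4), the bounded signal $c$ is constant, and $v(t)=\sin4ct$. Require the samples of $c$ to be non-negative, and apply Lemma 6 to them with the $\Pi^0_1$ set $\Gamma=[x/4,1]$.

The resulting system is the same for all $\sigma\in[\pi,4]$. In any solution we have $\sigma\ge B(v)=4c\ge x$. For $\sigma=x$ there is a solution with $c=x/4$. Since the classes $\mathcal U_\sigma$ increase with $\sigma$, we get $\sigma(P)=x$.

For the last statement, add an equation $y^2+g_y^2+h_y^2=1$ for every unknown $y$. This forces $y\in\mathcal U_\sigma$, and by (F5) it can be satisfied for every $y\in\mathcal U_\sigma$. ∎

## 7. Exact Analog-to-Digital Conversion

From now on $\sigma=\pi$. Every definable set is effectively compact, being a computable image of an effectively compact solution set. We now work towards the converse.

For a sequence $x$ with $|x_n|\le C\mu_n$, put
$$(Hx)_m=\sum_{n>0\text{ even}}\frac{x_n}{m-n}\quad(m\text{ odd}),\qquad(Hx)_m=0\quad(m\text{ even}).$$
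The next lemma is the place where the exact band limit is used.

**Lemma 7.** For every integer $C$, the map $H$ is definable on $\{x:|x_n|\le C\mu_n\text{ for all }n\}$.

*Proof.* The domain is given by a pointwise condition. By (4), the signal
$$g(t)=\frac{\sin\pi t}\pi\sum_{k\ge1}\frac{x_{2k}}{t-k}$$
lies in $C'\mathcal U$, where $C'$ depends only on $C$. For $C'$ large enough, $y=\frac2\pi Hx$ is bounded by $C'$ and satisfies
$$g(n/2)=x_n\cos\tfrac{\pi n}2+y_n\sin\tfrac{\pi n}2,\qquad y_n=0\ \ (n\text{ even}),\qquad|n|y_n^2\le C'\ \ (n\le-1).$$
By (F3), any other solution $g\in C'\mathcal U$ differs from this one by a multiple of $s$. That adds a constant to $y$ at the odd indices, and the last condition makes the constant zero. Thus $\frac2\pi H$ is definable.

For the indicator $e$ of $\{2\}$, we have $(m-2)(\frac2\pi He)_m=\frac2\pi$ at all odd $m$. A pointwise division therefore removes the factor $\frac2\pi$. ∎

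Put $M=202$. A *digit string* is an element $b\in\{-M,\dots,M\}^{\mathbb N}$. We store it as the sequence $[b]$ that has the value $b_k$ at $\tau_k$ and vanishes off $T$. Definability of digit strings refers to this storage. By Lemma 7, we may use the values
$$D_b(m)=\sum_j\frac{b_j}{m-\tau_j},\qquad m\text{ odd},$$
in pointwise conditions.

**Lemma 8.** Every $\Pi^0_1$ set of $r$-tuples of digit strings is definable. The map $[b]\mapsto S[b]$ is definable.

*Proof.* Every digit string is a sum of $M$ strings over $\{-1,0,1\}$, so it suffices to treat these. The set of all such stored strings is given by a pointwise condition.

By (3), $|D_b(\tau_k+1)-b_k|<1/4$. Thus $S[b]$ is obtained by rounding $D_b$ on $T+1$, which is a pointwise condition.

The map $\gamma(b)=\frac12+\sum_jb_j/\tau_j$ is computable and takes values in $[0,1]$. It is injective because $2\sum_{i>j}1/\tau_i<1/\tau_j$. Let $x$ have the value $b_j/\tau_j$ at $\tau_j$ and vanish elsewhere. Then
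$$\gamma(b)=\tfrac12+m(Hx)_m-D_b(m)\qquad\text{for every odd }m .$$
So a sequence with the constant value $\gamma(b)$ on $T+1$ is definable from $b$. Apply Lemma 6 to the componentwise image of the given set under $\gamma$. ∎

Digit strings can approximate arbitrary small values, with very high accuracy, at a sparse set of indices. Put
$$k_0=10,\qquad k_{i+1}=4k_i^2,\qquad m_i=\tau_{k_i}+1,\qquad\varepsilon_i=100^{-k_i^2}.$$
The indicator of $\{m_i:i\in\mathbb N\}$ is definable by Lemma 8. Since $m_i\le100^{2k_i}$, we have

$$\varepsilon_i\le m_i^{-k_i/2}. \tag{7}$$

**Lemma 9.** If $|v_i|\le1/m_i$ for all $i$, then there is a digit string $b$ with $|D_b(m_i)-v_i|\le\varepsilon_i$ for all $i$.

*Proof.* Set $b_j=0$ for $j\le k_0$. At stage $i$, write $k=k_i$, $L=k^2$ and $m=m_i$. We will choose $b_{k+1},\dots,b_{k+L}$, repeat them with opposite signs in the next $L$ places, and fill with zeros up to and including the place $k_{i+1}$.

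Consequently, the digits chosen before stage $i$ have sum zero and vanish for $j>k-2$. Their contribution $p$ to $D_b(m)$ satisfies
$$|p|=\Big|\frac1m\sum_{j\le k-2}\frac{b_j\tau_j}{m-\tau_j}\Big|\le\frac Mm\sum_{\nu\ge2}\frac1{100^\nu-1}\le\frac1m .$$
For $j>k$ put $w_j=1/(\tau_j-m)$. Then
$$D_b(m)=p-\sum_{j>k}b_jw_j,\qquad|p-v_i|\le\frac2m\le Mw_{k+1},\qquad100\le\frac{w_j}{w_{j+1}}\le M .$$
Starting from the remainder $p-v_i$, successively subtract the nearest integer multiple $b_jw_j$, for $j=k+1,\dots,k+L$. The displayed inequalities give $|b_j|\le M$, and the final remainder has modulus at most $w_{k+L}/2$. All later digits together contribute at most $Mw_{k+L}/99$. So the total error is at most $3w_{k+L}\le6/\tau_{k+L}\le\varepsilon_i$. ∎

Let $Y$ be the set of sequences in $[-1,1]^{\mathbb Z}$ that are supported on the positive even integers.

**Lemma 10.** There is a definable relation between sequences in $Y$ and quadruples of digit strings, called their *codes*, such that every sequence has a code and no two sequences share a code.

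*Proof.* For bounded $x$ supported on the positive even integers, put
$$G_x(m)=\sum_{n>0\text{ even}}\frac{n^{-4}x_n}{m-n}.$$
For $x\in Y$ and positive odd $m$, the inequality $m/|m-n|\le2n$ gives $|G_x(m)|\le1/(2m)$. We will split $x$ into two parts with very long gaps, and show that each part is determined by approximate values of its transform at the $m_i$.

*Step 1: Choice of the gaps.* For integers $N<N'$ and rational $\eta>0$, let $K(N,N',\eta)$ be the set of all $d\in2Y$ such that
$$d_n=0\ \ (N<n\le N'),\qquad|G_d(m_i)|\le4\varepsilon_i\ \ (i\in\mathbb N),\qquad\max_{0<n\le N}|d_n|\ge\eta .$$
These sets are uniformly effectively compact and decrease with $N'$. Suppose that $d$ belonged to all of them, for fixed $N$ and $\eta$. Then $G_d$ would be a non-zero rational function. By (7), it would decay faster than every power along $(m_i)$, which is impossible.

Hence $K(N,N',\eta)$ is empty for all large $N'$, and such an $N'$ can be found by search. We obtain a computable sequence $N_1<N_2<\cdots$ in $T$ with

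$$K(N_l,N_{l+1},2^{-l})=\emptyset\qquad(l\ge1). \tag{8}$$

Let $J=\bigcup_{l\ge1}(N_{2l-1},N_{2l}]$. Put $x^1=1_Jx$ and $x^0=x-x^1$.

*Step 2: The splitting is definable.* Let $[a]$ have the value $(-1)^{l+1}$ at $N_l$ and vanish elsewhere. The string $a$ is computable, hence definable by Lemma 8. For positive odd $m$,
$$mD_a(m)=\sum_{l\ge1}\Big(\frac m{m-N_{2l-1}}-\frac m{m-N_{2l}}\Big).$$
If $m\notin J$, every summand is negative. If $m\in J$, the summand whose interval contains $m$ exceeds $1$. In each earlier summand we may replace $m/(m-N_j)$ by $N_j/(m-N_j)$ in both terms. The earlier and later summands therefore have total modulus at most $2\sum_{\nu\ge1}(100^\nu-1)^{-1}$, and $mD_a(m)\ge1/2$.

Thus the indicator of the odd integers in $J$ is given by a pointwise condition. Its shift is the indicator of the even integers in $J$. So $x\mapsto(x^0,x^1)$ is definable.

*Step 3: The codes.* Call $(b^{0,-},b^{0,+},b^{1,-},b^{1,+})$ a code of $x$ if, for $e=0,1$ and all $i$,
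$$D_{b^{e,-}}(m_i)\le G_{x^e}(m_i)\le D_{b^{e,+}}(m_i),\qquad D_{b^{e,+}}(m_i)-D_{b^{e,-}}(m_i)\le4\varepsilon_i .$$
The first requirement is definable by Lemmas 3 and 7. The second is a $\Pi^0_1$ condition on digit strings, so it is definable by Lemma 8. Lemma 9, applied with $v_i=G_{x^e}(m_i)\pm\varepsilon_i$, shows that every $x\in Y$ has a code.

Suppose that $x$ and $y$ share a code, and put $d=x^e-y^e$. Then $|G_d(m_i)|\le4\varepsilon_i$ for all $i$. Moreover, $d$ vanishes on $(N_l,N_{l+1}]$ for every second $l$. For these $l$, (8) gives $|d_n|<2^{-l}$ whenever $n\le N_l$. Thus $d=0$ for both values of $e$, and $x=y$. ∎

**Lemma 11.** Every effectively compact set $A$ of $k$-tuples of sequences in $[-1,1]^{\mathbb Z}$ that vanish for $n\le1$ is definable.

*Proof.* Split each sequence pointwise into its parts on the even and the odd indices. The first lies in $Y$ and the second in $SY$. By Lemma 3(c), the shifted relation of Lemma 10 provides codes for $SY$, stored on $T+1$. By Lemma 8, we can move them back to $T$.

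This gives a definable relation $R$ between the $k$-tuples in question and $8k$-tuples of digit strings. Again every tuple has a code and no two share one. The set of all codes of elements of $A$ is a projection of an effectively compact set. It is therefore $\Pi^0_1$, and definable by Lemma 8. A tuple lies in $A$ exactly when it has a code in this set. ∎

## 8. Diophantine Sets of Bandlimited Signals

We can now prove the main result. Recall that all signals are real-valued.

**Theorem 2.** Let $k\ge1$, and let $p\ge1$ be computable or infinite.

1. A subset of $\mathcal U^k$ is $\mathcal U$-Diophantine if and only if it is $\Pi^0_1$.
2. A subset of $(\mathcal B^p_\pi)^k$ is $\mathcal B^p_\pi$-Diophantine if and only if it is $\Sigma^0_2$.
3. A subset of $\mathcal E_\pi^k$ is $\mathcal E_\pi$-Diophantine if and only if it is $\Sigma^1_1$.

*Proof.* **1.** Necessity was noted in Section 7. Let $A\subseteq\mathcal U^k$ be $\Pi^0_1$. The sample sequences $(f(n/2))_{n\ge2}$ of the tuples $f\in A$, extended by zero, form an effectively compact set. It is definable by Lemma 11. By (F2), a tuple in $\mathcal U^k$ belongs to $A$ exactly when its samples belong to this set.

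Before treating the other two cases, we show that unknowns ranging over $\mathcal U$ are available in every class $\mathcal X$ with $\mathcal B^1_\pi\subseteq\mathcal X\subseteq\mathcal E_\pi$. Every $y\in\mathcal B^\infty_\pi$ can be written as

$$y=u+t^2v,\qquad u,v\in\mathcal B^1_\pi, \tag{9}$$

by taking $u(t)=(y(0)+y'(0)t)\operatorname{sinc}^4(t/4)$. Let $y,g,h$ be three expressions of the form $u+t^2v$ with unknowns in $\mathcal X$, and impose $y^2+g^2+h^2=1$. By (9) and (F5), the possible values of $y$ are exactly the elements of $\mathcal U$. Hence all definable relations may be used in $\mathcal X$-Diophantine definitions.

Let $\Lambda$ be the effectively compact set of the constant signals $0,1,\frac12,\frac13,\dots$. Each condition $c=1/j$ is effectively open in $\Lambda$.

**2.** The space $\mathcal B^p_\pi$ is the increasing union of the sets $\{f\in j\mathcal U:\|f\|_p\le j\}$. They are uniformly effectively compact, since for finite $p$ the norm bound says that $\int_{-N}^N|f|^p\le j^p$ for all $N$. Projecting the solution sets in these pieces shows that every Diophantine set is $\Sigma^0_2$.

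Conversely, let $A=\bigcup_{j\ge1}A_j$ with increasing, uniformly $\Pi^0_1$ sets $A_j$. The set
$$L=\{(c,g)\in\Lambda\times\mathcal U^k:\ \text{for all }j,\ c=1/j\text{ implies }jg\in A_j\}$$
is $\Pi^0_1$, hence definable by part 1. We have $f\in A$ if and only if $g=cf$ for some $(c,g)\in L$ with $c\ne0$. By (9), the last requirement is the solvability of $c(u+t^2v)=1$.

**3.** By (2), the class $\mathcal E_\pi$ is arithmetical. So every $\mathcal E_\pi$-Diophantine set is $\Sigma^1_1$.

For the converse we must sample unbounded signals. Put $w_n=16^{-n}$ for $n\ge2$ and $w_n=0$ otherwise. This sequence is definable by Lemma 11. Let $E(h)=(w_nh(n/2))_n$. We claim that the relation $x=E(h)$, for $x\in[-1,1]^{\mathbb Z}$ and $h\in\mathcal E_\pi$, is $\mathcal E_\pi$-Diophantine.

Let $(y_r)$ and $(z_r)$ represent $x$ and $w$. The relation says that $y_r-z_rh=s_rF_r$ with entire functions $F_r$, for $r=0,\dots,3$. These quotients necessarily satisfy $B(F_r)\le2\pi<7$. Apply (F6) with $R=7$, divide the circle into $44$ arcs of length at most one, and choose a point $\zeta_\nu$ on each arc. This gives
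$$F_r=\sum_{\nu=1}^{44}u_\nu^7v_\nu,\qquad u_\nu(z)=e^{\zeta_\nu z/7},\qquad B(v_\nu)\le1 .$$
Write each $u_\nu$ and $v_\nu$ as $g+ig'$ with $g,g'\in\mathcal E_1$, and take real parts. Then $F_r$ is a fixed integer polynomial in elements of $\mathcal E_\pi$. This proves the claim.

Let $\mathcal K$ be the effectively compact set of signals with $|a_n|\le5^n$ for all $n$. On $\mathcal K$, the map $E$ is computable, and it takes values in $[-1,1]^{\mathbb Z}$ because $e^{5/2}<16$. By (F2), it is injective on $\mathcal K\cup\mathcal E_\pi$. For $b\in\{0,1\}^{\mathbb N}$ define
$$h_b(z)=\sum_n\big(\pi+2^{-(b_0+\dots+b_n)}\big)^n\frac{z^n}{n!}.$$
Then $h_b\in\mathcal K$ depends computably on $b$, and by (2),

$$h_b\in\mathcal E_\pi\iff b\text{ contains infinitely many ones}. \tag{10}$$

Now let $A\subseteq\mathcal E_\pi^k$ be the projection along $\mathbb N^{\mathbb N}$ of a $\Pi^0_1$ set $Z$. Enumerate the complement of $Z$ as a union of sets $V\times[\alpha_0,\dots,\alpha_l]$, where $V$ is basic open and the second factor is a cylinder. Let $L$ consist of all $(c,g,b)\in\Lambda\times\mathcal K^k\times\{0,1\}^{\mathbb N}$ for which there is no $j$ and no enumerated set with
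$$c=1/j,\qquad jg\in V,\qquad b\text{ begins with }0^{\alpha_0}1\cdots0^{\alpha_l}1 .$$
This set is effectively compact. For $b=0^{\alpha_0}10^{\alpha_1}1\cdots$, we have $(1/j,g,b)\in L$ exactly when $g\in\mathcal K^k$ and $(jg,\alpha)\in Z$. By Lemma 11, the set
$$L'=\{(E(c),E(g),E(h_b)):(c,g,b)\in L\}$$
is definable. For $f\in\mathcal E_\pi^k$, consider the $\mathcal E_\pi$-Diophantine condition

$$\exists c,c',h\in\mathcal E_\pi\ \ \exists g\in\mathcal E_\pi^k:\quad cc'=1,\quad g=cf,\quad(E(c),E(g),E(h))\in L'. \tag{11}$$

If $(f,\alpha)\in Z$, choose $j$ with $f/j\in\mathcal K^k$ and put $b=0^{\alpha_0}10^{\alpha_1}1\cdots$. Then (11) holds with $c=1/j$ and $h=h_b$.

Conversely, assume (11). By the injectivity of $E$, there is a $b$ with $(c,g,b)\in L$ and $h=h_b$. Since $cc'=1$, we have $c=1/j$ for some $j$. By (10), $b$ encodes some $\alpha\in\mathbb N^{\mathbb N}$. Thus $(f,\alpha)\in Z$, and $f\in A$. ∎

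**Remark.** The graphs of the delay $f\mapsto f(\cdot-1)$ and of the derivative $f\mapsto f'$ on $\mathcal B^p_\pi$ are $\Sigma^0_2$. Both operations can therefore be expressed exactly by equations that only relate signal values at the same instant.

## 9. Signals Defined by Equations and Their Bandwidth

In this section, $\mathcal X$ is one of the three classes of Theorem 2. An equation defines $f$ over $\mathcal X$ when the projection of its solution set is $\{f\}$.

**Theorem 3.**

1. If $\mathcal X$ is $\mathcal U$ or $\mathcal B^p_\pi$, a signal in $\mathcal X$ is defined by an equation if and only if it is computable. The bandwidths of these signals form the set $\Sigma_1\cap[0,\pi]$.
2. If $\mathcal X=\mathcal E_\pi$, a signal in $\mathcal X$ is defined by an equation if and only if it is hyperarithmetical. The bandwidths of these signals are exactly the hyperarithmetical numbers in $[0,\pi]$.

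*Proof.* 1. If $f$ is computable, then $\{f\}$ is $\Pi^0_1$, and Theorem 2 applies. Conversely, a $\Sigma^0_2$ singleton is $\Pi^0_1$. If it lies in $j\mathcal U$, it is effectively compact, so its element is computable.

For $f\in j\mathcal U$, (F1) and (2) give $B(f)=\sup_{n\ge1}(|a_n|/j)^{1/n}$. This number lies in $\Sigma_1$ when $f$ is computable. For the converse we use a real-valued variant of the construction in [1, 2]. Let $(r_j)$ be a computable non-decreasing sequence of positive rationals with limit $x\le\pi$. Then
$$f(t)=\sum_{j\ge0}2^{-j-1}\operatorname{sinc}^2\Big(\frac{r_jt}{2\pi}\Big)$$
is computable and lies in $\mathcal B^1_\pi\cap\mathcal U$. Its Fourier transform is a sum of non-negative triangles with supports $[-r_j,r_j]$, so $B(f)=x$. The zero signal has bandwidth $0$.

2. The first statement follows from Theorem 2 and the description of $\Sigma^1_1$ singletons. By (2), a hyperarithmetical signal has hyperarithmetical bandwidth. If $x\in(0,\pi]$ is hyperarithmetical, then so is the signal $\operatorname{sinc}^2(xt/2\pi)$, which has bandwidth $x$. ∎

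The last signal is bounded and integrable. Thus the jump in Theorem 3 is caused by the class of the auxiliary signals alone.

In [2], a hypothetical signal generator turns a program for the Taylor coefficients into the corresponding signal. As an implicit specification, this generator is realized by one polynomial.

**Theorem 4.**

1. There is an integer polynomial $P(e,t,f,g_1,\dots,g_l)$, depending only on $\mathcal X$, with the following property. Whenever $e\in\mathbb N$ is a program for the Taylor coefficients of a signal in $\mathcal X$, the equation $P=0$ with this value of $e$ defines that signal over $\mathcal X$.
2. Under many-one reductions, solvability of (1) is $\Pi^0_1$-complete over $\mathcal U$, $\Sigma^0_2$-complete over $\mathcal B^p_\pi$, and $\Sigma^1_1$-complete over $\mathcal E_\pi$.

*Proof.* Fix $h(t)=\operatorname{sinc}^2(t/2)$, which belongs to all three classes.

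1. Call $f$ consistent with $e$ if every rational that the program outputs on an input $(n,j)$ is within $2^{-j}$ of the coefficient $a_n$ of $f$. This condition is $\Pi^0_1$, uniformly in $e$. By Theorem 2, the set
$$\Big\{\Big(h,\frac h{e+1},f\Big):e\in\mathbb N,\ f\in\mathcal X\text{ consistent with }e\Big\}\cup\{(h,0,f):f\in\mathcal X\}$$
is $\mathcal X$-Diophantine. In its equation, replace the second unknown by the first divided by $e+1$, and clear denominators.

2. The upper bounds follow from the necessity arguments in Theorem 2, which are uniform in $P$. Let $Z\subseteq\mathbb N$ belong to the class in question. Then
$$\{(h,h/(e+1)):e\in Z\}\cup\{(h,0)\}$$
is $\mathcal X$-Diophantine. The same substitution gives an equation that is solvable exactly when $e\in Z$. ∎

## 10. Conclusion

For real signals, we have obtained the following answers to the questions of Section 1.

1. Over $\mathcal B^p_\pi$, with $p\ge1$ computable or infinite, polynomial equations specify exactly the $\Sigma^0_2$ sets and exactly the signals with computable Taylor coefficients.
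2. Over $\mathcal E_\pi$, they specify all $\Sigma^1_1$ sets and all hyperarithmetical signals. A Bernstein space is an effective countable union of compact balls, whereas membership in $\mathcal E_\pi$ can express that an event occurs infinitely often.
3. The least bandwidth needed to solve an equation with amplitudes bounded by one can be any non-negative left-computable number, and no other.

The closest results on bandwidth are those of [1, 2]. The signals $h_b$ in (10) adapt the encoding of the totality problem in [2]. He, Li, Tan and Yampolsky [10] construct polynomial-time computable entire functions with other uncomputable growth invariants. In all of these works the functions are given by programs.

Diophantine and recursively enumerable sets are known to coincide in several countable rings, including $\mathbb Z[t]$ [11] and global function fields [12]. For complex entire functions, undecidability of solvability has been proved for exponential polynomials [13] and for rings of functions of bounded order [14]. Theorem 2 goes beyond undecidability in its setting, since it classifies all Diophantine relations between the functions themselves. Our use of $u^2+v^2=1$, and of divisibility to express evaluation, follows the Pell equation method of this literature; see [13].

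Several other ideas have precedents. The description of a recurrence sequence by approximations to a quadratic irrational, as in Lemma 4, appears for example in [15]. The passage to $\Sigma^1_1$ through an "infinitely often" condition is familiar from Harel's recurring tilings [16]. Theorem 1 is similar in spirit to the characterization of the entropies of shifts of finite type by Hochman and Meyerovitch [17]. Polynomial differential equations also characterize computable functions [18], but there the function is obtained as a limit. In (1), it is itself a component of the solution.

Our equations are exact constraints on the whole time axis. They do not describe a causal or noise-tolerant device. We have not estimated their size or made their auxiliary signals unique. The proof of Theorem 2 uses both real values and a fixed band limit, and it does not classify the Diophantine sets when either assumption is dropped.
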